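# One Noise Level Is Not Enough, Two Are: Provable Direct Preference Optimization of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are usually aligned with preference data by losses that evaluate the network at one noise level at a time. We determine which reweightings of the reference model such losses can learn. From $k$ comparisons per sample, a reweighting by a function of the win rate is learnable if and only if that function is a polynomial of degree at most $k$. For ordinary pairs, these are exactly the targets of supervised fine-tuning on winners and losers. The optimum of the true Direct Preference Optimization (DPO) objective is out of reach for every choice of loss function and time weighting. Moreover, at small temperature, any such loss that is accurate on a step reward makes the model *worse than the reference* on a smooth bounded reward, even with unlimited data.

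Two noise levels remove the obstruction. We give a simulation-free loss whose unique minimizing correction is the Doob $h$-transform of the true DPO optimum. A regularized version has a finite-sample guarantee with no explicit dependence on the dimension or on isoperimetric constants.

## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) are routinely fine-tuned on human comparisons after pre-training. For language models, DPO (Rafailov et al., 2023) does this in one supervised step, and its optimum is the reward tilt $q^*\propto e^{r/\gamma}p$ of the reference $p$. A diffusion model does not expose the log-density that DPO needs. Diffusion-DPO (Wallace et al., 2024) therefore substitutes a difference of denoising errors at one randomly chosen noise level, and many later methods keep this format.

Kawata et al. (2025) observed on a Gaussian mixture that this surrogate does not control the true DPO loss. They left the effect of time-dependent weightings open. To reach the true optimum, they first learn a potential and then compute its Doob $h$-transform by simulating the reference model inside every sampling step. One method is thus cheap but has no guarantee, while the other has guarantees but needs nested simulation. This raises the following question:

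> *Can a denoising loss on preference data have the true DPO optimum as its minimizer, and what must such a loss look like?*

The answer depends on how many noise levels each term of the loss involves. At high noise, the model chooses a region before the details of the sample exist. The correct choice depends on a soft maximum of the reward over those details, whereas the labels report only their average win rate. The missing information is available at lower noise, and a loss that treats each level separately cannot pass it back. One term coupling two levels can.

### 1.1 Our Contributions

- **A classification for one level.** With $k$ comparisons per sample, single-level losses learn exactly those win-rate reweightings that are polynomials of degree at most $k$ (Theorem 1). The loss function, weighting, batch size and sharing of noise are arbitrary.
- **Failure for DPO.** No single-level loss learns the DPO optimum. At small temperature, one that succeeds on a step reward lowers the expected reward on another instance, whose optimal density ratio is at most 9 (Theorem 2). Diffusion-DPO fails under every weighting (Corollary 1). In high dimension, exponentially small excess loss is compatible with constant error (Theorem 3).
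- **Sufficiency of two levels.** A loss with three denoiser evaluations per pair and a scalar potential recovers the true DPO optimum (Theorem 4), with a finite-sample bound that includes the score error (Theorem 5). The potential is unnecessary for the KL-regularized win rate. For Bradley–Terry preferences it can be traded for a few more levels (Proposition 1).

### 1.2 Related work

**Fine-tuning of diffusion models.** Variants of Diffusion-DPO change the utility (S. Li et al., 2024; K. Li et al., 2026), use guidance (Jiang et al., 2026), or address drift away from the data manifold (Wang et al., 2026). To our knowledge, no earlier result limits single-level losses as a class.

When reward values are available, exponentially weighted denoising is consistent (Zhang et al., 2025), and guidance by the conditional mean reward is known to be inexact (Lu et al., 2023). Moitra et al. (2026) study the cost of alignment to a known reward. Training a reward model and then reweighting couples a noisy level with the clean one, so our lower bounds do not apply to it. Our two-level loss needs neither a separate stage nor exponential weights.

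**Trajectory losses.** The variance of a path log-likelihood ratio was studied as a loss by Nüsken and Richter (2021). Venkatraman et al. (2024) and Ou et al. (2026) use related objectives for fine-tuning. We express this variance exactly through two noise levels. The identity and our sampling of times are close in spirit to parametrix methods (Bally and Kohatsu-Higa, 2015; Andersson and Kohatsu-Higa, 2017). The win-rate target is that of IPO (Azar et al., 2024). Adding a forward-KL or likelihood term for pessimism follows Fisch et al. (2024) and Liu et al. (2024).

**Consistency of surrogates.** Duchi et al. (2010) proved inconsistency of convex surrogates for ranking. Our obstruction does not involve convexity. It combines random oscillation of the preferences with moment matching, a standard lower-bound device (Lepski et al., 1999).

## 2 Problem Setting

**Diffusion models.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$ and $p$ the reference density. We assume the following throughout.

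**Assumption 1.** $\log(p/\varphi)$ is $R$-Lipschitz.

This holds for every mixture of unit-covariance Gaussians whose means have norm at most $R$, however multimodal.

To noise $x\sim p$, run a Brownian bridge from $Z_0=0$ to $Z_1=x$, so that $Z_t=tx+\sqrt{t(1-t)}\,\xi$ with $\xi\sim\varphi$. We call $t$ the *level*, and $t=1$ is clean. The process $Z_t/\sqrt t$ is the usual Ornstein–Uhlenbeck noising at time $\frac12\log(1/t)$. The law $\mathbb P$ of $Z$ is Wiener measure weighted by $(p/\varphi)(Z_1)$. Under it (Föllmer, 1985; Lehec, 2013),

$$
dZ_t=b(Z_t,t)\,dt+dW_t,\qquad b(z,t)=\nabla\log \mathbb E\big[(p/\varphi)(z+\sqrt{1-t}\,\xi)\big],\qquad |b|\le R. \tag{1}
$$

A fine-tuned model has drift $b+u$, path law $\mathbb P_u$ and output law $q_u$. The correction ranges over

$$
\mathcal U=\{u\text{ bounded and Borel}:\ \sqrt{1-t}\,|u(z,t)|\le U\}.
$$

The correction changes the predicted noise by $-\sqrt{t(1-t)}\,u$ and the predicted clean sample by $(1-t)u$, so the constraint bounds these two changes. Our lower bounds hold for every $U$. Positive results for a target $q^*$ assume $U\ge 2R+\sqrt{2\operatorname{osc}\log(q^*/p)}$, where $\operatorname{osc}=\sup-\inf$.

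The network may also have a scalar output $f(x)$ at the clean level, called the *potential*. The sampler does not use it.

**Preferences.** A *kernel* is a Borel function $P(x,x')\in[0,1]$ with $P(x,x')+P(x',x)=1$. A comparison returns $Y=1$ with probability $P(x,x')$, and $Y=-1$ otherwise. With $\sigma$ the sigmoid and $x,x'\sim p$ independent, the true DPO objective of $q\propto e^fp$ is

$$
L_{\rm DPO}(f)=\mathbb E\big[-\log\sigma\big(\gamma Y(f(x)-f(x'))\big)\big].
$$

For a Bradley–Terry kernel $P(x,x')=\sigma(r(x)-r(x'))$, its optimum is $q^*\propto e^{r/\gamma}p$.

For any kernel, the *win rate* is $w(x)=\mathbb E_{x'\sim p}P(x,x')$. A continuous $\Psi:[0,1]\to(0,\infty)$ defines the target $q_\Psi\propto\Psi(w)p$. The choice $\Psi(w)=e^{w/\gamma}$ maximizes $\mathbb E_qw-\gamma D_{\rm KL}(q\|p)$.

**Losses.** A training example consists of independent samples $\mathbf x=(x_1,\dots,x_m)$ from $p$ and conditionally independent labels $\mathbf Y$ on the edges of a fixed simple graph of maximum degree $k\ge1$. A minibatch of pairs has $k=1$. A *$j$-level loss* is a sum or integral of terms that each evaluate the network at no more than $j$ levels. For $j=1$ the precise definition is as follows.

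**Definition 1.** Let $z_j=tx_{i(j)}+\sqrt{t(1-t)}\,\xi_{l(j)}$ for $j\le m$. Here $\xi_1,\dots,\xi_m\sim\varphi$ are independent of each other and of the data, and $i,l:[m]\to[m]$ are fixed maps. A *single-level loss* has risk

$$
\mathcal R(u,f;P)=\int_{(0,1)}\mathbb E\,\ell_t\big(\mathbf x,\mathbf Y,\mathbf z,u(z_1,t),\dots,u(z_m,t)\big)\,\lambda(dt)+\mathcal R_1(f;P). \tag{2}
$$

The measure $\lambda$ and the Borel function $\ell$ may depend on anything except $P$. We require three regularity conditions:

1. $\ell_t$ is continuous in the network outputs.
2. The maximum $H_t(\mathbf x,\mathbf z)$ of $|\ell_t|$ over labels and admissible outputs satisfies $\int_{(0,1-\delta]}\mathbb EH_t\,\lambda(dt)<\infty$ for every $\delta>0$.
3. For each $P$, the risk is well defined in $(-\infty,\infty]$ and has a finite infimum.

An *$\eta$-minimizer* is a network whose risk is within $\eta$ of the infimum. For a target $q(P)$ defined on a family of kernels, the *error* of a loss is

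$$
\operatorname{err}=\lim_{\eta\downarrow0}\ \sup_P\ \sup_{\eta\text{-minimizers}}\mathrm{TV}(q_u,q(P)).
$$

Thus $\operatorname{err}=0$ means that a small excess risk certifies a correct sampler.

## 3 Applications

Write $u_s=u(Z_s,s)$. For $0<s<t\le1$, set

$$
D_{s,t}=\frac{Z_t-Z_s}{t-s}-b(Z_s,s),\qquad a_{s,t}=\tfrac12|D_{s,t}|^2-\tfrac12|D_{s,t}-u_s|^2 .
$$

The quantity $2t(1-t)a_{t,1}$ is the familiar difference between the squared noise-prediction errors of the reference and the fine-tuned model. Primes refer to the second sample of a pair.

**Example 1 (Diffusion-DPO).** Take

$$
\ell_t=-\log\sigma\big(\omega(t)\,Y(a_{t,1}-a'_{t,1})\big),
$$

with independent or shared noise. Here $\lambda$ is a probability measure with positive density. The weight $\omega>0$ absorbs the temperature and is $\lambda$-integrable on each $(0,1-\delta]$.

**Example 2 (Weighted supervised fine-tuning).** Take $\ell_t=-g(\mathbf Y)a_{t,1}$. The choice $g=\mathbf 1\{Y=1\}$ is fine-tuning on the winners.

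**Example 3 (Other utilities).** Definition 1 also covers hinge and squared links, the Diffusion-KTO utility with a fixed reference point, several noise draws at one level, and added denoising regularizers.

## 4 The Two-Level Algorithm

By Girsanov's theorem, $\log(d\mathbb P_u/d\mathbb P)=\Lambda:=\Lambda_1$, where

$$
\Lambda_t=\int_0^tu_s\cdot dW_s-\tfrac12\int_0^t|u_s|^2ds .
$$

The model is the Doob transform associated with a potential $f$ exactly when $\Lambda-f(Z_1)$ is constant. We therefore minimize its variance. Although $\Lambda$ involves the whole trajectory, Lemma 2 shows that

$$
\operatorname{Var}\Lambda=\int_0^1\mathbb E|u_t|^2dt-\iint_{s<t}\mathbb E\Big[|u_t|^2\big(a_{s,t}+\tfrac12|u'_s|^2\big)\Big]ds\,dt. \tag{3}
$$

The double integral rewards level $s$ for moving toward states where level $t$ has found something to improve.

**Algorithm 1 (one training term).** The input is a labelled pair $(x,x',Y)$, a number $S$ computed from it, and a parameter $\tau\in[0,1]$.

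1. Draw $t\in(0,1)$ with density $1/(2\sqrt{1-t})$. Then draw $s\in(0,t)$ with density $1/(2\sqrt{t(t-s)})$.
2. Draw $Z_t\sim N(tx,t(1-t)I)$, then $Z_s\sim N(\frac stZ_t,\frac{s(t-s)}tI)$. Independently draw $Z'_s\sim N(sx',s(1-s)I)$.
3. Evaluate $u$ at these three points and return

$$
\ell_\tau(S)=2\sqrt{1-t}\,\Big\{|u_t|^2\Big[1+\tfrac\tau2-2\sqrt{t(t-s)}\big(a_{s,t}+\tfrac12|u_s'|^2\big)\Big]-S\,a_{t,1}\Big\}.
$$

We use this term in two ways.

**The win-rate loss** is $\ell_\tau(Y/\gamma)$. It has no potential and no reward model.

**The DPO loss** uses a potential with $\|\gamma f\|_\infty\le B$. With $\Delta f=f(x)-f(x')$, it is

$$
\ell_\tau(2\Delta f)+\tfrac12(\Delta f)^2-\frac{\log\sigma(\gamma Y\Delta f)}{\gamma^2\sigma'(2B)}. \tag{4}
$$

After expanding, each summand involves only the levels $\{s,t\}$, only $\{t,1\}$, or only $\{1\}$. Neither loss simulates the generative process, and sampling is one ordinary pass with drift $b+u$.

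## 5 Theoretical Analysis

Throughout, $c$ and $C$ denote positive universal constants.

### 5.1 What one noise level can learn

**Theorem 1 (Classification).** Consider the target $q_\Psi$ over all kernels.

1. If $\Psi$ is a polynomial of degree at most $k$, some single-level loss has $\operatorname{err}=0$.
2. Otherwise, every single-level loss has $\operatorname{err}\ge c_{\Psi,k}>0$, where the constant depends only on $\Psi$ and $k$.
3. For $\Psi(w)=e^{w/\gamma}$, the infimum of the error over single-level losses lies between
$$
\frac12\tanh^{k+1}\!\Big(\frac1{4\gamma(k+1)}\Big)\qquad\text{and}\qquad\frac{\gamma^{-(k+1)}}{(k+1)!}.
$$

See Appendix B for all proofs of this subsection. For $k=1$, the learnable targets are mixtures of the winners' law $2wp$ and the losers' law $2(1-w)p$, which Example 2 already produces. By part 3, constant accuracy for an exponential tilt requires order $1/\gamma$ comparisons of each sample, up to a logarithmic factor.

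For DPO, the failure can reverse the direction of alignment. Below, $A$ is a half-space $\{x^{(1)}<\text{const}\}$ with $p(A)=1/2$. Define $c_0\approx0.2$ by $\sigma(c_0)=\frac34\sigma(1)+\frac14\sigma(-5)$.

**Theorem 2 (Failure for DPO).** Let $k=1$, and fix any single-level loss.

1. For the DPO optimum over Bradley–Terry kernels with $|r|\le1$, we have $\operatorname{err}\ge\frac12\tanh^2(1/(2\gamma))$.
2. Let $\gamma\le1/25$. Suppose that for some $\eta_0>0$, every $\eta_0$-minimizer for the step reward $c_0\mathbf 1_A$ is within total variation $0.02$ of its DPO optimum. Then there is a smooth reward $r:\mathbb R^d\to[-1,5]$ with $q^*\le9p$ for which **every** $\eta_0/4$-minimizer satisfies
$$
\mathbb E_{q_u}r\le0.15,\qquad\text{whereas}\qquad \mathbb E_pr\ge0.24,\quad\mathbb E_{q^*}r\ge4.99 .
$$

In part 2 the Bradley–Terry model is correct, the optimal correction belongs to $\mathcal U$, and the data cover the optimum well. For Diffusion-DPO itself, we can show that all near-minimizers fail without any hypothesis on the step reward.

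**Corollary 1 (No weighting repairs Diffusion-DPO).** Fix any $\omega$ and $\lambda$ in Example 1, and any $\gamma>0$. There are a smooth reward with $|r|\le1$ and an $\eta>0$ such that every $\eta$-minimizer satisfies

$$
\mathrm{TV}(q_u,q^*)\ge1-4e^{-1/(2\gamma)},\qquad \mathbb E_{q_u}r\le2e^{-1/(2\gamma)} .
$$

These results hold for every reference and every dimension, using rewards that vary on a fine scale. In high dimension, rewards that depend only on the signs of the coordinates suffice.

**Assumption 2.** On admissible outputs $\mathbf v=(v_1,\dots,v_m)$, the function $\ell_t$ is bounded by $J_t(\mathbf x,\mathbf z)$ and is $J_t$-Lipschitz for the norm $\|\mathbf v\|=\max_j\sqrt{1-t}\,|v_j|/U$. Moreover $J:=\int_{(0,1-\delta]}(\mathbb EJ_t^2)^{1/2}\lambda(dt)\in(0,\infty)$.

**Theorem 3 (Exponential insensitivity).** Let $p=\varphi$, $k=1$, $\gamma\le1/4$ and $d\ge C$. Let a single-level loss satisfy Assumption 2 with $\delta=c(1+U)^{-2}$. Then some reward that takes values in $\{0,\pm1\}$, is constant on orthants and has $q^*\le5p$ admits an $\eta$-minimizer with

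$$
\eta= CJm^{3/2}\sqrt d\,\exp\big(-d\sqrt{\delta/m}/7\big)\qquad\text{and}\qquad\mathrm{TV}(q_u,q^*)\ge0.4 .
$$

### 5.2 Two noise levels suffice

We treat both losses of Section 4 together. For the win-rate loss, put $f^*=w/\gamma$ and $B=1$. For the DPO loss, assume that $L_{\rm DPO}$ has a minimizer $f^*$ with $\|\gamma f^*\|_\infty\le B$. The kernel need not be Bradley–Terry. In both cases, let $q^*\propto e^{f^*}p$ and $\chi^2=\operatorname{Var}_p(q^*/p)$.

**Theorem 4 (Consistency).**

1. Let $\tau=0$ and let $f^*$ be Lipschitz. Then the risk attains its minimum, and every minimizer satisfies
$$
u(z,t)=\nabla_z\log\mathbb E\big[e^{f^*(Z_1)}\mid Z_t=z\big]\quad\text{a.e.},\qquad q_u=q^*.
$$
2. Let $\tau>0$. With no regularity assumption on $f^*$, every $\eta$-minimizer satisfies
$$
D_{\rm KL}(q^*\|q_u)\le\frac\eta\tau+\frac{\tau\chi^2}2. \tag{5}
$$

See Appendix C for all proofs of this subsection. Since $\chi^2\le e^{2B/\gamma}$, the error in the sense of Section 2 tends to zero with $\tau$. On the hard instances of Theorems 2(2) and 3 we have $\chi^2\le8$, whatever $d$ and $\gamma$ are.

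We next allow finitely many pairs and an inexact pre-trained drift.

**Theorem 5 (Finite samples).** Let $f^*$ be Lipschitz, $\tau\in(0,1]$ and $G\ge\max\{1,R,(1+B)/\gamma\}$. Let $\mathcal H$ be a finite class of networks with $|u|\le G$ that contains a minimizer from Theorem 4(1). In both the loss and the sampler, replace $b$ by a drift $\hat b$ with

$$
|\hat b|\le R,\qquad \int_0^1\mathbb E|(\hat b-b)(Z_t,t)|^2dt\le\varepsilon^2 .
$$

Then the output law $\hat q$ of an empirical risk minimizer on $n$ independent labelled pairs satisfies

$$
\mathbb E\,D_{\rm KL}(q^*\|\hat q)\le\frac{Ce^{2B}G^4}\tau\Big(\sqrt{\frac{\log(2|\mathcal H|)}n}+\varepsilon\Big)+\tau\chi^2+\|q^*/p\|_\infty\,\varepsilon^2 .
$$

The optimal correction is bounded by $2R+\operatorname{Lip}(f^*)$, so $G$ can be taken linear in $R$ and $1/\gamma$. Only an upper bound on $q^*/p$ enters. By comparison, the bound of Kawata et al. (2025) depends on the dimension, a two-sided bound on the density ratio, and the sup-norm error of the learned ratio. Theirs also covers time discretization, which ours does not.

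Finally, the potential can be removed for DPO as well. Let $T_j$ be the degree-$j$ Taylor polynomial of the exponential, and let $\mathcal K(u)=\frac12\int_0^1\mathbb E|u_t|^2dt$.

**Proposition 1 (DPO without a potential).** For even $j\ge2$, the functional

$$
\frac2{\gamma^2\sigma(-2B)}\,\mathbb E\,T_j\big(-\gamma Y(\Lambda-\Lambda')/2\big)+\tau\mathcal K(u)
$$

is the risk of a $j$-level loss. For $\tau>0$ and Bradley–Terry kernels with $|r|\le B$, its $\eta$-minimizers satisfy (5) with $\eta$ replaced by $\eta+\big(2e^{3B}B^j/(\gamma\,j!)\big)^2$.

## 6 Conclusion

With pairwise data, one noise level per loss term supports only affine reweightings by the win rate. Two levels support exponential tilts, including the true DPO optimum. Changing the utility or the time weighting cannot close this gap.

The lower bounds concern offline losses and networks that can treat different levels independently. They do not cover the inductive bias of parameter sharing, repeated on-policy labelling, or updates that do not minimize a loss. Our guarantees concern near-minimizers of a nonconvex loss, and we have not tested the method empirically.

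## Appendix A. Doob's $h$-Transform and Moment Identities

**Lemma 1.** Let $f$ be bounded and Borel, $\rho=e^f/\mathbb E_pe^f$, and $U\ge2R+\sqrt{2\operatorname{osc}f}$.

(a) If $f$ is Lipschitz, then $u_f=\nabla_z\log\mathbb E[e^{f(Z_1)}\mid Z_t=z]$ belongs to $\mathcal U$. It satisfies $|u_f|\le2R+\operatorname{Lip}(f)$ and has $\Lambda=\log\rho(Z_1)$.

(b) In general, some sequence in $\mathcal U$ has uniformly bounded log-likelihood ratios that converge to $\log\rho(Z_1)$ in $L^2(\mathbb P)$.

*Proof.* (a) Apply (1) to the density $\rho p$. The measure $d\mathbb P^f=\rho(Z_1)d\mathbb P$ has drift $b+u_f$, of norm at most $R+\operatorname{Lip}(f)$. This gives the last two claims.

Differentiating the Gaussian kernel in (1) gives

$$
b+u_f=\mathbb E^f[Z_1-Z_t\mid Z_t]/(1-t).
$$

Here $Z_1-Z_t=\int_t^1b\,ds+W_1-W_t$, where $W$ is the $\mathbb P$-Brownian motion. Conditionally on $Z_t$, the density of $\mathbb P^f$ with respect to $\mathbb P$ is at most $e^{\operatorname{osc}f}$. Jensen's inequality therefore gives, for every $v\in\mathbb R^d$,

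$$
v\cdot\mathbb E^f[W_1-W_t\mid Z_t]\le\operatorname{osc}f+\tfrac12(1-t)|v|^2 .
$$

Optimizing over $v$ yields $|u_f|\le2R+\sqrt{2\operatorname{osc}f/(1-t)}$, so $u_f\in\mathcal U$.

(b) Apply (a) to Lipschitz functions with values in $[\inf f,\sup f]$ that converge to $f$ in $L^2(p)$. ∎

**Lemma 2.** For bounded $u$, $t\le1$ and every integer $j\ge1$,

$$
\mathbb E[\Lambda_t^j\mid Z_t]=\int_0^t\mathbb E\Big[j\Lambda_s^{j-1}a_{s,t}+\tbinom j2\Lambda_s^{j-2}|u_s|^2\ \Big|\ Z_t\Big]ds, \tag{6}
$$

where the second term is absent for $j=1$. Moreover, (3) holds.

*Proof.* On $[0,t]$, the density of $\mathbb P$ with respect to Wiener measure is a function of $Z_t$. Given $Z_t$, the path is therefore a Brownian bridge. In the filtration enlarged by $Z_t$, it satisfies

$$
dZ_s=\frac{Z_t-Z_s}{t-s}ds+d\widetilde W_s
$$

for a Brownian motion $\widetilde W$. Since $d\Lambda_s=u_s\cdot(dZ_s-b\,ds)-\frac12|u_s|^2ds$, we obtain

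$$
d\Lambda_s=a_{s,t}\,ds+u_s\cdot d\widetilde W_s .
$$

All moments of $\Lambda_s$ are bounded uniformly in $s$, and every finite $L^q$ norm of $a_{s,t}$ is $O((t-s)^{-1/2})$. Itô's formula gives (6), because the stochastic integral has conditional mean zero.

In the original filtration, Itô's formula gives

$$
\mathbb E\Lambda^2=\int_0^1\mathbb E[(1-\Lambda_t)|u_t|^2]\,dt .
$$

Since $u_t$ is a function of $Z_t$, (6) with $j=1$ gives $\mathbb E[\Lambda_t|u_t|^2]=\int_0^t\mathbb E[a_{s,t}|u_t|^2]ds$. Finally, $\mathbb E\Lambda=-\mathcal K(u)$, and

$$
\mathcal K(u)^2=\tfrac12\iint_{s<t}\mathbb E[|u_t|^2|u'_s|^2]\,ds\,dt .
$$

Subtracting gives (3). ∎

## Appendix B. Analysis of Single-Level Losses

**Overview.** We cut the levels at $1-\delta$. The levels after the cut cannot move mass far (Lemma 3). The levels before it see only locally averaged labels (Lemma 4). Two kernels with the same local averages therefore admit near-minimizers that send mass to the same regions (Lemma 5).

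In this appendix, $A$ is a half-space $\{x^{(1)}<\text{const}\}$ whose mass we choose. A *test function* is a Lipschitz function $h$ of $x^{(1)}$ with $0\le h\le\mathbf 1_A$. We can make $\mathbb E_p[\mathbf 1_A-h]$ arbitrarily small. Write $\mathcal R^\delta(u;P)$ for the part of (2) that comes from $t\le1-\delta$.

### B.1 Splicing

**Lemma 3.** Suppose $\sup_u|\mathcal R^\delta(u;P)-\mathcal R^\delta(u;P')|\le\Delta$, and let $\eta>0$. For every $\eta$-minimizer $u$ for $P$, there is a $(2\eta+2\Delta)$-minimizer $\tilde u$ for $P'$ such that, for all test functions,

$$
|\mathbb E_{q_u}h-\mathbb E_{q_{\tilde u}}h|\le2\operatorname{Lip}(h)(R+2U+1)\sqrt\delta .
$$

*Proof.* The parts of a network before and after the cut can be chosen independently, and the risk is additive over them. The excess risk is thus a sum of two nonnegative excesses. Hence $u$ is an $\eta$-minimizer of $\mathcal R^\delta(\cdot;P)$, and so an $(\eta+2\Delta)$-minimizer of $\mathcal R^\delta(\cdot;P')$.

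Let $\tilde u$ equal $u$ up to the cut. After the cut, including the clean level, let it equal an $\eta$-minimizer for $P'$. Its excess risk is at most $2\eta+2\Delta$.

The two models have the same law of $Z_{1-\delta}$. Under any model in $\mathcal U$,

$$
\mathbb E|Z^{(1)}_1-Z^{(1)}_{1-\delta}|\le R\delta+2U\sqrt\delta+\sqrt\delta . \tag{7}
$$

Applying (7) to both models proves the claim. ∎

This step fails for the losses of Section 4, because the double integral in (3) crosses every cut.

### B.2 Noisy levels see only averaged labels

A *mark system* consists of two finitely supported laws, one for $A$ and one for $A^c$, and a rule that computes $P(x,x')$ from the sides and marks of $x$ and $x'$.

Take a finite partition into cells $Q$ that refines $\{A,A^c\}$. Its *mesh* is $\max_Qp(Q)$. Give each cell an independent mark from the law of its side, and let $\zeta(x)$ be the mark of the cell containing $x$. This defines a random kernel $P_\zeta$. By Chebyshev's inequality, the $p$-integral of any function of $\zeta(x)$ over either side converges in probability to its mean as the mesh tends to zero.

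In the *averaged experiment*, each sample receives its own independent mark instead. Its risk $\bar{\mathcal R}^\delta$ does not depend on the partition.

**Lemma 4.** Let $\Delta(\zeta)=\sup_u|\mathcal R^\delta(u;P_\zeta)-\bar{\mathcal R}^\delta(u)|$.

(a) $\mathbb E\Delta(\zeta)\to0$ as the mesh tends to zero.

(b) If $p=\varphi$, the cells are the orthants, and Assumption 2 holds, then

$$
\mathbb E\Delta(\zeta)\le CJm^{3/2}\sqrt d\,e^{-d\sqrt{\delta/m}/7}.
$$

*Proof.* *Step 1: the inputs do not determine the cells.* Fix $t$, and let

$$
\mathcal I=\Big((x_i-x_1)_{i\ge2},\ \big(\xi_l+\sqrt{t/(1-t)}\,x_1\big)_{l\le m}\Big).
$$

The inputs $\mathbf z$ are functions of $\mathcal I$. The pair $(x_1,\mathcal I)$ is an invertible linear image of $(\mathbf x,\xi_1,\dots,\xi_m)$, so each $x_i$ has a density given $\mathcal I$. Put

$$
\kappa(\mathcal I)=\sum_i\max_Q\Pr(x_i\in Q\mid\mathcal I),\qquad\kappa_t=\mathbb E\kappa(\mathcal I).
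$$

Since $p>0$, absolute continuity and dominated convergence show that $\kappa_t\to0$ with the mesh.

In case (b), $x_i$ given $\mathcal I$ is Gaussian with precision $m+mt/(1-t)=m/(1-t)$ in each coordinate. Its most likely orthant is that of its conditional mean. Each coordinate independently differs in sign from that mean with probability $\pi^{-1}\arcsin\sqrt{(1-t)/m}$. Hence

$$
\kappa_t\le m\exp\big(-d\sqrt{(1-t)/m}/\pi\big). \tag{8}
$$

*Step 2: Lipschitz losses.* Suppose $\ell_t$ satisfies the bounds of Assumption 2. Fix $\mathcal I$. For $\|\mathbf v\|\le1$, let $F_{\mathbf v}(\zeta)$ be the conditional mean of $\ell_t(\mathbf x,\mathbf Y,\mathbf z,\mathbf v)$ given $\mathcal I$, with labels drawn from $P_\zeta$.

Changing the mark of $Q$ affects the labels only if some $x_i$ lies in $Q$. It therefore changes $F_{\mathbf v}$ by at most

$$
d_Q=2\sum_i\mathbb E[J_t\mathbf 1\{x_i\in Q\}\mid\mathcal I],
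$$

and it changes $F_{\mathbf v}-F_{\mathbf v'}$ by at most $d_Q\|\mathbf v-\mathbf v'\|$. By Cauchy–Schwarz,

$$
\Sigma^2:=\sum_Qd_Q^2\le4m\,\mathbb E[J_t^2\mid\mathcal I]\,\kappa(\mathcal I).
$$

By the bounded-differences inequality, the centered process $F_{\mathbf v}-\mathbb E_\zeta F_{\mathbf v}$ has sub-Gaussian values of scale $\Sigma$ and sub-Gaussian increments of scale $\Sigma\|\mathbf v-\mathbf v'\|$. The unit ball has $\epsilon$-covering number at most $(3/\epsilon)^{md}$. Dudley's entropy bound (Boucheron et al., 2013, Chapters 6 and 13) gives

$$
\mathbb E_\zeta\sup_{\mathbf v}|F_{\mathbf v}-\mathbb E_\zeta F_{\mathbf v}|\le C\sqrt{md}\,\Sigma .
$$

The outputs of any network are functions of $\mathcal I$, so this bound covers all $u$ at once. Its mean over $\mathcal I$ is at most $Cm\sqrt{d\kappa_t\,\mathbb EJ_t^2}$.

Averaging over $\zeta$ reproduces the averaged experiment unless two samples share a cell. That event has probability at most $m^2\max_Qp(Q)\le m\kappa_t$, so it contributes at most $2\sqrt{m\kappa_t\,\mathbb EJ_t^2}$. The expected uniform discrepancy at level $t$ is therefore at most

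$$
Cm\sqrt{d\,\kappa_t\,\mathbb EJ_t^2}. \tag{9}
$$

Integrating (9) and using (8) proves (b).

*Step 3: general losses.* Clip $\ell_t$ to $[-N,N]$. Let $\ell_t^N(\mathbf v)$ be the infimum, over admissible $\mathbf v'$, of the clipped value at $\mathbf v'$ plus $N\|\mathbf v-\mathbf v'\|$. This function is $N$-Lipschitz and bounded by $\min(N,H_t)$. For fixed data it converges to $\ell_t$ uniformly in $\mathbf v$, by continuity and compactness.

The expected discrepancy at level $t$ is at most

$$
2\,\mathbb E\max_{\mathbf Y,\mathbf v}|\ell_t-\ell^N_t|+CNm\sqrt{d\kappa_t}.
$$

Let the mesh tend to zero and then let $N\to\infty$. The discrepancy vanishes whenever $\mathbb EH_t<\infty$. It is always at most $2\mathbb EH_t$, so dominated convergence in $t$ proves (a). ∎

Call two mark systems *twins* if their averaged experiments give the same law of $\mathbf Y$ given $\mathbf x$.

**Lemma 5.** (a) Suppose two twins have targets whose densities with respect to $p$ are uniformly bounded. Suppose their target masses on $A$ converge in probability to $\alpha$ and $\alpha'$ as the mesh tends to zero. Then every single-level loss has $\operatorname{err}\ge|\alpha-\alpha'|/2$.

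(b) Suppose an averaged experiment has the label law of a fixed kernel $P_0$, and all $\eta_0$-minimizers for $P_0$ satisfy $\mathbb E_{q_u}h\ge\alpha$. Let $\epsilon>0$. Then, with probability tending to one, all $\eta_0/4$-minimizers for $P_\zeta$ satisfy $\mathbb E_{q_u}h\ge\alpha-\epsilon$. The same holds for all kernels sufficiently close to $P_\zeta$ in $L^1(p\otimes p)$.

*Proof.* (a) Fix $\epsilon,\eta>0$. Choose $h$ with $\mathbb E_q[\mathbf 1_A-h]\le\epsilon$ for all the targets. Then choose $\delta$ so that the bound in Lemma 3 is at most $\epsilon$.

By Lemma 4, a fine partition has realizations $P,P'$ whose risks $\mathcal R^\delta$ differ by at most $\eta$ and whose target masses are within $\epsilon$ of $\alpha,\alpha'$. Lemma 3 supplies $4\eta$-minimizers $u,\tilde u$ with

$$
\mathrm{TV}(q_u,q(P))+\mathrm{TV}(q_{\tilde u},q(P'))\ge|\alpha-\alpha'|-5\epsilon .
$$

Let $\eta$ and $\epsilon$ tend to zero.

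(b) Choose $\delta$ in the same way. With probability tending to one, $\Delta(\zeta)\le\eta_0/8$. By dominated convergence with the envelope $H_t$, the risk $\mathcal R^\delta(u;P)$ is continuous in $P\in L^1(p\otimes p)$, uniformly in $u$. Nearby kernels therefore have discrepancy at most $\eta_0/4$ from $P_0$. Apply Lemma 3 with $\eta=\Delta=\eta_0/4$ and $P'=P_0$. ∎

### B.3 Proof of Theorem 1

*Part 1.* Take a sample $x$ of degree $k$. Given $x$, the indicators that it wins its comparisons are independent with mean $w(x)$. A product of $j\le k$ of them has mean $w(x)^j$. Hence some $g(\mathbf Y)$ has conditional mean $\Psi(w(x))$.

Use Example 2 with this $g$ and Lebesgue measure. Let $d\mathbb P^*=(q_\Psi/p)(Z_1)\,d\mathbb P$. By (6), the risk is

$$
-\mathbb E[\Psi(w(Z_1))\Lambda]=\mathbb E_p[\Psi(w)]\,\big\{D_{\rm KL}(\mathbb P^*\|\mathbb P_u)-D_{\rm KL}(\mathbb P^*\|\mathbb P)\big\}.
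$$

The first divergence has infimum zero by Lemma 1(b). Every $\eta$-minimizer thus satisfies $D_{\rm KL}(q_\Psi\|q_u)\le\eta/\min\Psi$, and Pinsker's inequality gives $\operatorname{err}=0$.

*Part 2.* Since $\Psi$ is not a polynomial of degree at most $k$, it has a nonzero divided difference at some $k+2$ points of $(0,1)$. Normalize the positive and negative parts of that functional. This gives laws $\nu_0,\nu_1$ with equal moments up to order $k$ and with $\int\Psi\,d\nu_0\ne\int\Psi\,d\nu_1$.

Choose $\theta>0$ so small that $y\mapsto(y-\theta/2)/(1-\theta)$ maps their supports into $[0,1]$. Take $p(A^c)=\theta$. In system $i$, draw the marks on $A^c$ from the image of $\nu_i$ under this map. Set $P(x,x')=\zeta(x)$ for $x\in A^c$ and $x'\in A$, and set $P=1/2$ within each side.

The probability of a label vector is a polynomial of degree at most $k$ in the mark of each sample. The systems are therefore twins. On $A^c$ the win rate is $(1-\theta)\zeta+\theta/2$, which has law $\nu_i$. On $A$ it is a constant that converges to the same limit $\bar w$ in both systems. Therefore

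$$
q_\Psi(A^c)\to\frac{\theta\int\Psi\,d\nu_i}{\theta\int\Psi\,d\nu_i+(1-\theta)\Psi(\bar w)} .
$$

The two limits differ by an amount that depends only on $\Psi$ and $k$. Apply Lemma 5(a).

*Part 3.* Take $p(A)=1/2$ and $P(x,x')=\frac12+\frac12(\zeta(x)-\zeta(x'))$, so that $w=\zeta/2+\text{const}$. Let the marks be $N/(k+1)$, where $N\sim\mathrm{Bin}(k+1,\frac12)$ is conditioned to be even on one side and odd on the other. These two laws agree in moments up to order $k$, so exchanging the sides gives a twin.

Put $y=1/(2\gamma(k+1))$. The two means of $e^{yN}$ are proportional to $(1+e^y)^{k+1}\pm(1-e^y)^{k+1}$. The limiting masses of $A$ are thus $\frac12(1\pm\tanh^{k+1}(y/2))$, and Lemma 5(a) gives the lower bound.

For the upper bound, apply part 1 to $T_k(w/\gamma)$. For $0\le v\le1/\gamma$,

$$
0\le1-e^{-v}T_k(v)=\Pr(\mathrm{Poisson}(v)>k)\le\epsilon:=\gamma^{-(k+1)}/(k+1)! .
$$

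The polynomial target therefore dominates $(1-\epsilon)q_\Psi$, so it is within total variation $\epsilon$ of $q_\Psi$. ∎

### B.4 Proofs of Theorems 2 and 3

From now on, the marks are rewards and the rule is Bradley–Terry. Since $k=1$, the labels in an averaged experiment are independent given the samples.

*Proof of Theorem 2(1).* Put fair $\pm1$ marks on one side of $A$ and the mark $0$ on the other. Since $\sigma(y)+\sigma(-y)=1$, all averaged labels are fair coins. Exchanging the sides thus gives a twin.

The target mass of the side with random marks tends to $\cosh(1/\gamma)/(1+\cosh(1/\gamma))$. The two limits for $q^*(A)$ therefore differ by $\tanh^2(1/(2\gamma))$. Apply Lemma 5(a). ∎

*Proof of Theorem 2(2).* Put the mark $0$ on $A$. On $A^c$, use the mark $5$ with probability $1/4$ and $-1$ otherwise. In the averaged experiment, comparisons within a side are fair, and $A$ beats $A^c$ with probability $\sigma(c_0)$. This is exactly the label law of the step reward.

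Since $c_0>0.2$, the optimum for the step reward gives $A$ mass $\sigma(c_0/\gamma)\ge\sigma(5)>0.993$. Choose $h$ with mean at least $0.992$ under that optimum. Lemma 5(b) applies with $\alpha=0.972$ and $\epsilon=0.002$.

As the mesh tends to zero, $p(\zeta=5)\to1/8$ and $\mathbb E_p\zeta\to1/4$ in probability. Fix a realization for which the conclusion of Lemma 5(b) holds, $p(\zeta=5)>1/9$, and $\mathbb E_p\zeta>0.24$. Its DPO optimum gives $\{\zeta=5\}$ mass at least $1-9e^{-125}$.

Approximate $\zeta$ in $L^1(p)$ by a smooth $r$ that takes values in $[-1,5]$ and vanishes on $A$. For a close enough approximation,

$$
\mathbb E_pr\ge0.24,\qquad \mathbb E_{q^*}r\ge4.99,\qquad q^*/p\le e^{5/\gamma}/\mathbb E_pe^{r/\gamma}\le9 .
$$

Every $\eta_0/4$-minimizer has $q_u(A)\ge0.97$, and hence $\mathbb E_{q_u}r\le0.15$. ∎

*Proof of Theorem 3.* Use the twins from Theorem 2(1), with orthants as cells. For $d\ge C$, Chebyshev's and Markov's inequalities give a realization of each twin with $p(\zeta=1)\ge1/5$ and with $\Delta(\zeta)$ at most ten times the bound of Lemma 4(b).

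Each target then satisfies $q^*\le5p$. It gives the side with random marks mass at least $e^4/(e^4+2.5)>0.95$.

Let $h$ be a ramp of width $0.01$, so that $\operatorname{Lip}(h)=100$ and $\mathbb E_p[\mathbf 1_A-h]\le0.004$. The two target means of $h$ differ by at least $0.88$. Choose $c$ so that $200(2U+1)\sqrt\delta\le0.08$. Lemma 3 gives two near-minimizers, with the stated excess risk, whose total variation errors sum to at least $0.8$. ∎

### B.5 Proof of Corollary 1

We first show that for the reward $0$, every minimizing sequence $u^n$ satisfies $\mathbb E_{q_{u^n}}h\to\mathbb E_ph$. It suffices to prove this along a subsequence of any such sequence.

With fair labels, the excess risk is

$$
\int\mathbb E\log\cosh\big(\omega(t)(a_{t,1}-a'_{t,1})/2\big)\,\lambda(dt).
$$

Along a subsequence, therefore, $a_{t,1}-a'_{t,1}\to0$ almost everywhere. In terms of the input $z$ and its noise $\xi$,

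$$
a_{t,1}=u(z,t)\cdot\Big(\frac zt-b(z,t)-\frac\xi{\sqrt{t(1-t)}}\Big)-\tfrac12|u(z,t)|^2 .
$$

Given $(t,z,z')$, the difference $a_{t,1}-a'_{t,1}$ is affine in the noise, and the noise has a conditional density. Hence all coefficients of this affine function tend to zero for almost every $(t,z,z')$.

With independent noise, this gives $u^n\to0$ almost everywhere. With shared noise, the linear coefficient gives $u^n(z,t)-u^n(z',t)\to0$. Since the outputs at level $t$ are uniformly bounded, the constant coefficient then gives

$$
u^n(z',t)\cdot\big((z-z')/t-b(z,t)+b(z',t)\big)\to0 .
$$

Because $b$ is bounded, the vectors in parentheses span $\mathbb R^d$ as $z$ ranges over any set of full measure. So again $u^n\to0$ almost everywhere.

By dominated convergence, $\int_0^{1-\delta}\mathbb E|u^n_t|^2dt\to0$ for each $\delta>0$. Girsanov's theorem and Pinsker's inequality show that the law of $Z_{1-\delta}$ converges to its reference law. Now (7), with $\delta\to0$, proves the claim.

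Next take $p(A^c)=\theta=e^{-1/(2\gamma)}$, with fair $\pm1$ marks on $A^c$ and the mark $0$ on $A$. The averaged labels are those of the reward $0$. Choose $h$ with $\mathbb E_ph>1-3\theta/2$. By the claim, Lemma 5(b) applies with $\alpha=1-3\theta/2$ and $\epsilon=\theta/2$. It gives $q_u(A^c)\le2\theta$.

Meanwhile,

$$
q^*(A)\to\frac{1-\theta}{1-\theta+\theta\cosh(1/\gamma)}<2\theta .
$$

Fix a suitable realization and smooth it as before, keeping $|r|\le1$ and $r=0$ on $A$. Both assertions follow. ∎

## Appendix C. Analysis of the Two-Level Loss

Write $\rho=q^*/p$ and $d\mathbb P^*=\rho(Z_1)\,d\mathbb P$. Put

$$
X=\Lambda-\log\rho(Z_1),\qquad\varsigma^2=\operatorname{Var}X,\qquad\mathcal K^*=-\mathbb E_p\log\rho .
$$

### C.1 Proof of Theorem 4

The weights in Algorithm 1 are the reciprocals of the sampling densities. By (3), and by (6) with $j=t=1$,

$$
\mathbb E\,\ell_\tau(S)=\operatorname{Var}\Lambda+\tau\mathcal K(u)-\mathbb E[S\Lambda].
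$$

We have $\mathbb E[Y\mid x]=2w(x)-1$ and $\mathbb E_pw=1/2$. The risks of the win-rate loss and the DPO loss are therefore, respectively,

$$
\operatorname{Var}(\Lambda-f^*(Z_1))+\tau\mathcal K(u)-\operatorname{Var}_pf^*
$$

and

$$
\operatorname{Var}(\Lambda-f(Z_1))+\tau\mathcal K(u)+\frac{L_{\rm DPO}(f)}{\gamma^2\sigma'(2B)} .
$$

Let $\mathcal R^*$ be the value of the relevant expression at $\Lambda=\log\rho(Z_1)$, $\mathcal K=\mathcal K^*$ and $f=f^*$. Since $\mathcal K(u)=-\mathbb E\Lambda$, Lemma 1(b) gives $\inf\mathcal R\le\mathcal R^*$.

On $[-2B,2B]$, the second derivative of $-\log\sigma$ is at least $\sigma'(2B)$. Optimality of $f^*$ thus gives

$$
L_{\rm DPO}(f)-L_{\rm DPO}(f^*)\ge\gamma^2\sigma'(2B)\operatorname{Var}_p(f-f^*).
$$

Also $\varsigma^2\le2\operatorname{Var}(\Lambda-f(Z_1))+2\operatorname{Var}_p(f-f^*)$. For both losses we conclude that

$$
\mathcal R-\mathcal R^*\ge\tfrac12\varsigma^2+\tau(\mathcal K(u)-\mathcal K^*). \tag{10}
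$$

*Part 1.* By Lemma 1(a), the network $(u_{f^*},f^*)$ attains $\mathcal R^*$. By (10), this is the minimum, and every minimizer has constant $X$. Both $e^\Lambda$ and $\rho(Z_1)$ have mean one, so $X=0$ and $\mathbb P_u=\mathbb P^*$. Equal path laws have equal drifts almost everywhere, because $Z_t$ has a positive density.

*Part 2.* By Cauchy–Schwarz and (10),

$$
\begin{aligned}
D_{\rm KL}(\mathbb P^*\|\mathbb P_u)&=-\mathbb E[\rho(Z_1)X]=\mathcal K(u)-\mathcal K^*-\operatorname{Cov}(\rho(Z_1),X)\\
&\le\frac{\mathcal R-\mathcal R^*}\tau-\frac{\varsigma^2}{2\tau}+\chi\varsigma\ \le\ \frac{\mathcal R-\mathcal R^*}\tau+\frac{\tau\chi^2}2 .
\end{aligned}\tag{11}
$$

An $\eta$-minimizer has $\mathcal R-\mathcal R^*\le\eta$, and data processing gives (5). ∎

### C.2 Proof of Theorem 5

Replacing $b$ by $\hat b$ changes $a_{s,t}$ by at most $G|(\hat b-b)(Z_s,s)|$. Since $|S|\le4G$, it changes the risk of each network by at most $5G^3\varepsilon$.

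With either drift, $D_{s,t}$ is within $2R$ of $(W_t-W_s)/(t-s)$. Given the times and $Z_s$, the variable $u_s\cdot(W_t-W_s)/\sqrt{t-s}$ is centered Gaussian with variance at most $G^2$. Hence $\sqrt{t-s}\,a_{s,t}$ and $\sqrt{1-t}\,a_{t,1}$ have sub-Gaussian norm at most $CG^2$, and $\ell_\tau(S)$ has sub-Gaussian norm at most $CG^4$. The other two terms of (4) are bounded by $Ce^{2B}G^2$.

The class $\mathcal H$ contains a network of risk $\mathcal R^*$. By the sub-Gaussian maximal inequality, the empirical minimizer $(\hat u,\hat f)$ satisfies

$$
\mathbb E\,\mathcal R(\hat u,\hat f)-\mathcal R^*\le Ce^{2B}G^4\Big(\sqrt{\log(2|\mathcal H|)/n}+\varepsilon\Big).
$$

The sampler has drift $\hat b+\hat u$. Girsanov's theorem and data processing give

$$
D_{\rm KL}(q^*\|\hat q)\le\tfrac12\,\mathbb E_{\mathbb P^*}\!\int_0^1|u_{f^*}-\hat u+b-\hat b|^2dt\le2D_{\rm KL}(\mathbb P^*\|\mathbb P_{\hat u})+\|\rho\|_\infty\varepsilon^2 .
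$$

Combining these two bounds with (11) completes the proof. ∎

### C.3 Proof of Proposition 1

By the Markov property, each power of $\Lambda_s$ in (6) can be replaced by its conditional mean given $Z_s$. By induction, $\mathbb E[\Lambda^i\mid Z_1]$ is a finite sum of integrals of terms that evaluate $u$ at no more than $i$ levels.

Given $(x,x',Y)$, the two bridges are independent, and $T_j$ expands into monomials $\Lambda^i\Lambda'^{\,i'}$ with $i+i'\le j$. This proves the first claim.

For the second, put $y^*=r(x)-r(x')$ and

$$
\phi(y)=\sigma(y^*)T_j(-y/2)+\sigma(-y^*)T_j(y/2).
$$

Even-degree Taylor polynomials of the exponential are positive, and $T_{j-2}(y)+T_{j-2}(-y)\ge2$. Hence $\phi''\ge\sigma(-2B)/2$ everywhere.

With the exponential in place of $T_j$, the derivative at $y^*$ would vanish. Taylor's remainder bound therefore gives $|\phi'(y^*)|\le e^BB^j/(2\,j!)$.

The variable $y=\gamma(\Lambda-\Lambda')$ satisfies $\mathbb E(y-y^*)^2=2\gamma^2\varsigma^2$. Using $1/\sigma(-2B)\le2e^{2B}$, we obtain

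$$
\frac{2\,\mathbb E[\phi(y)-\phi(y^*)]}{\gamma^2\sigma(-2B)}\ \ge\ \varsigma^2-\frac{2\sqrt2\,e^{3B}B^j}{\gamma\,j!}\,\varsigma\ \ge\ \frac{\varsigma^2}2-\Big(\frac{2e^{3B}B^j}{\gamma\,j!}\Big)^2 .
$$

Let $\mathcal R^*$ again be the value of the risk at $\Lambda=\log\rho(Z_1)$. Then (10) holds up to the last term above, and Lemma 1(b) gives $\inf\mathcal R\le\mathcal R^*$. The computation (11) completes the proof. ∎
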